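\documentclass[11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{microtype}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\littleheader}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\x}{\mathbf{x}}

\title{An Elementary Proof of the Distributed Coreset Theorem\\ for $k$-Means and $k$-Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Balcan, Ehrlich and Liang that the nodes of a network can build a small coreset for $k$-median or $k$-means after announcing one number each.
One argument covers both objectives.
It uses no VC theory, no uniform convergence theorem and no earlier coreset result; the geometry comes down to a double counting lemma about balls.
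The proof also gives a smaller coreset.
For $n$ nodes and data in $\R^d$, the size is $O(\epsilon^{-2}(kd+k\log k+\log\frac1\delta)+nk)$ for $k$-median, and for $k$-means the first term grows by a factor of $\log^3\frac2\epsilon$.
\end{abstract}

\section{Introduction}

When data is collected at many sites, the expensive part of clustering it is often moving it.
Coresets~\cite{HM04} are a standard remedy: a site sends a few weighted points that have nearly the same cost as its data, whichever centers are chosen.
If the sites build their coresets separately, the total size is multiplied by the number of sites.
If they compress one another's coresets along a tree~\cite{ZLW08}, the errors add up with its height.

Balcan, Ehrlich and Liang~\cite{BEL13} avoided both losses.
In their construction each node clusters its own data and announces the cost, and these costs determine how one global sample is shared among the nodes.
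Their main result~\cite[Theorem~1]{BEL13} is that on a graph with $n$ nodes and $m$ edges, $O(mn)$ communication suffices to produce, with probability at least $1-\delta$, an $\epsilon$-coreset of size
\begin{equation}\label{eqn:old}
\begin{aligned}
&O\bigl(\epsilon^{-2}(kd\log(kd)+\log\tfrac1\delta)+nk\bigr) &&\text{for $k$-median,}\\
&O\bigl(\epsilon^{-4}(kd\log(kd)+\log\tfrac1\delta)+nk\log\tfrac{nk}\delta\bigr) &&\text{for $k$-means.}
\end{aligned}
\end{equation}

In this paper we prove this theorem from first principles, with better bounds.
The proof, in Section~\ref{sec:coreset}, has three steps.
First, we sample so that the weights are under control for every outcome.
Second, we show by double counting that centers can be rounded to a set whose size does not depend on the number of points, nodes or distance scales.
Third, we round at precisions $1,\frac12,\frac14,\dots$ and take a union bound at each.

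\littleheader{Comparison to Other Coreset Proofs}
The proof in~\cite{BEL13} is brief because it imports three results through the framework of Feldman and Langberg~\cite{FL11}.
These are the sampling theorem of Li, Long and Srinivasan~\cite{LLS01}, a bound on the dimension of a space of cost differences, and a tail bound on the weight sampled from each cluster.\footnote{The last of these, Lemma~4 in the arXiv version of~\cite{BEL13}, does not hold as stated when points are sampled by cost alone, which is one reason we change the sampling rule.
Take one node and $k=2$, with a cluster $\{-1,1\}$ centered at $0$ and a distant cluster of cost $6t-2$.
With probability $1-(1-\frac1{3t})^t>\frac14$, one of the $t$ draws falls in the first cluster.
It receives weight $6$, more than twice the size of that cluster.}
The first of them rests in turn on symmetrization, chaining and a packing theorem from VC theory.
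For $k$-means a second argument is then needed, which separates good and bad points and bounds three error terms.
Of all this we keep only symmetrization and chaining, which we carry out in full.
The dimension bound and the packing theorem are replaced by Lemma~\ref{lem:balls}, the tail bound becomes a deterministic inequality, and the two objectives differ only in the value of one final sum.

The closest later arguments are the centralized ones of Hu, Huang, Li and Xu~\cite{HHLX26} and of Prabhu, Schwiegelshohn and Shyam~\cite{PSS26}.
Both give each cluster its own sample budget and obtain bounds that hold on every draw, so this feature of our first step is not new.
They sample pairs of points from a decomposition that preserves the mass and cost of the cluster, which keeps the weights nonnegative.
The theorem of~\cite{BEL13} allows real weights, and single points are then enough.
Hu et al.\ also avoid VC theory, by recording the smallest relevant ball that contains each center.
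Their cover has logarithmic size $O(k\log|P|+kd\log\frac2\epsilon)$ for a data set $P$, and they remove $|P|$ by repeatedly taking coresets of coresets.
The bounds stated in both papers carry logarithmic factors in $1/\epsilon$, which the $k$-median bound in~(\ref{eqn:old}) does not permit.
Our new ingredient is to let each center disregard a small fraction of the balls.
The cover then has no dependence on $|P|$ or $n$, so one round of sampling suffices, and the chaining series for $k$-median converges.

Section~\ref{sec:work} gives the sources of the other ideas we use.

\section{Preliminaries}\label{sec:pre}

We write $d(p,q)$ for Euclidean distance, and $d(p,\x)=\min_{x\in\x}d(p,x)$ for a tuple of centers $\x\in(\R^d)^k$.
Set $z=1$ for $k$-median and $z=2$ for $k$-means, and let $\cost(p,\x)=d(p,\x)^z$ and $\cost(P,\x)=\sum_{p\in P}\cost(p,\x)$.
For both values of $z$ and all $u,v\in[0,M]$,
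\begin{equation}\label{eqn:power}
(u+v)^z\le 2u^z+2v^z \qquad\text{and}\qquad |u^z-v^z|\le 2M^{z-1}|u-v|.
\end{equation}

The model is that of~\cite{BEL13}.
The network is a connected graph with $n$ nodes and $m$ edges.
Node $i$ holds a finite set $P_i\subseteq\R^d$, and $P$ is the union of these sets, counted with multiplicity.
Sending a point or a number along an edge costs one unit.
Each node can compute in polynomial time an $\alpha$-approximate solution for its own data, where $\alpha\ge1$ is a constant~\cite{AGK04,KMN02}.

\subsection{Coresets}

\begin{definition}[\textbf{coreset}, as in~\cite{BEL13}]\label{def:coreset}
A finite set $S$ with weights $w:S\to\R$ is an $\epsilon$-coreset for $P$ if every $\x\in(\R^d)^k$ satisfies
$$\Bigl|\sum_{q\in S}w(q)\,\cost(q,\x)-\cost(P,\x)\Bigr|\le\epsilon\,\cost(P,\x).$$
\end{definition}

When a point is output several times, its weights are added.

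\subsection{Random Signs}

Let $\sigma$ be a vector of independent uniform signs, and write $\|Z\|_{L^r}=(\E|Z|^r)^{1/r}$.
For a unit vector $y$ and an even integer $r\ge2$, Khintchine's inequality says that $\E\langle\sigma,y\rangle^r\le r^{r/2}$.
(Expand the power: replacing the signs by standard Gaussians decreases no term, and gives $(r-1)!!$.)
Bounding a maximum by a sum, we get for any set $U$ of at most $e^r$ unit vectors
\begin{equation}\label{eqn:max}
\Bigl\|\max_{y\in U}|\langle\sigma,y\rangle|\Bigr\|_{L^r}\le e\sqrt r .
\end{equation}
An empty maximum is read as $0$.

\section{Distributed Coreset Construction}\label{sec:coreset}

The idea of~\cite{FL11,BEL13} is to move every point to its center in an approximate solution, and then use a sample to estimate the change in cost.
A sampled point $q$ of weight $w$ takes that weight away from its center $b$, so it contributes $w\,(\cost(q,\x)-\cost(b,\x))$.
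We would like both $w\,\cost(q,b)$ and $w$ to be small.
Sampling by cost achieves the first and uniform sampling achieves the second, so within each cluster we average the two distributions.
Algorithm~\ref{alg:coreset} gives the details.
Centers belonging to different nodes are treated as distinct.

\begin{algorithm}[thbp]
\caption{Distributed coreset construction, cluster by cluster}
\label{alg:coreset}
\textbf{Input:} Local data sets $P_1,\dots,P_n$ and an integer $t\ge nk$.

\smallskip
\textbf{Round 1:} on each node $i$
\begin{itemize}\setlength{\itemsep}{0pt}
\item Find an $\alpha$-approximate solution $B_i$ for $P_i$, and announce $\cost(P_i,B_i)$ to all nodes.
\item Partition $P_i$ into clusters $P_b$, $b\in B_i$, by nearest center, breaking ties arbitrarily.
\end{itemize}
\textbf{Round 2:} on each node $i$, for each $b\in B_i$
\begin{itemize}\setlength{\itemsep}{0pt}
\item Let $A$ be the sum of the announced costs, and let $A_b=\cost(P_b,b)$.\\
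Set $t_b=\lceil tA_b/A\rceil$, or $t_b=0$ if $A_b=0$.
\item Draw $t_b$ points independently from $P_b$, choosing $q$ with probability
$$\pi(q)=\frac{\cost(q,b)}{2A_b}+\frac1{2|P_b|}.$$
\item Give each drawn point $q$ the weight $1/(t_b\pi(q))$. Give $b$ the weight $|P_b|$ minus the sum of these weights.
\end{itemize}
\textbf{Output:} On each node, its centers and its drawn points, with their weights.
\end{algorithm}

\begin{theorem}\label{thm:coreset}
Let $\epsilon,\delta\in(0,1)$.
For a suitable $t$, the union of the outputs of Algorithm~\ref{alg:coreset} is an $\epsilon$-coreset for $P$ with probability at least $1-\delta$, and has size
$$O\Bigl(\frac{\lambda}{\epsilon^2}\Bigl(kd+k\log k+\log\frac1\delta\Bigr)+nk\Bigr),$$
where $\lambda=1$ for $k$-median and $\lambda=\log^3\frac2\epsilon$ for $k$-means.
The algorithm uses $O(mn)$ communication.
\end{theorem}

Since $\log^3\frac2\epsilon=O(\epsilon^{-2})$, this implies both bounds in~(\ref{eqn:old}), where as usual logarithmic factors are taken to be at least $1$.

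The communication bound is immediate.
Each node forwards each of the $n$ announced costs to its neighbors once, for a total of at most $2mn$ messages.
There are at most $nk$ centers, and the number of draws is $T=\sum_b t_b\le t+nk\le2t$, so the output has at most $3t$ points.
The next three subsections bound the error and fix $t$.

\subsection{Proof of Theorem~\ref{thm:coreset}: Bounding the Weights}

Fix the local solutions.
If $A=0$, every point sits at its center and the output is exact.
Otherwise, rescale all distances so that $A=t/2$; this changes no probability, weight or relative error.
Any $\x$ is a feasible solution for every $P_i$, so $A\le\alpha\,\cost(P,\x)$.
We will measure errors against
\begin{equation}\label{eqn:K}
K(\x):=24\alpha\,\cost(P,\x)\ \ge\ 12t\ \ge\ 6T .
\end{equation}

Number the draws $j=1,\dots,T$.
Draw $j$ comes from the cluster of a fixed center $b_j$, and yields a random point $q_j$ with weight $w_j$.
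Define
$$u_j(\x)=w_j^{1/z}d(b_j,\x),\qquad v_j(\x)=w_j^{1/z}d(q_j,\x),\qquad \Delta_j(\x)=v_j(\x)^z-u_j(\x)^z,$$
and let $\Delta(\x)\in\R^T$ have coordinates $\Delta_j(\x)$.
The weighted cost of the output is $\sum_b|P_b|\,\cost(b,\x)+\sum_j\Delta_j(\x)$.
In expectation, the draws from $P_b$ contribute $\sum_{p\in P_b}(\cost(p,\x)-\cost(b,\x))$ to the second sum.
This is also true if $t_b=0$, because all points of $P_b$ then equal $b$.
So the expected cost of the output is $\cost(P,\x)$, and its error is $\sum_j(\Delta_j(\x)-\E\Delta_j(\x))$.
Our task is to bound
$$W=\sup_{\x}\frac{\bigl|\sum_j(\Delta_j(\x)-\E\Delta_j(\x))\bigr|}{K(\x)} .$$
Apart from independence, we need only the following property of the draws.

\begin{lemma}\label{lem:weights}
For every outcome of the draws and every $\x$, we have $|u_j(\x)-v_j(\x)|\le1$ for all $j$, and $\sum_j(1+u_j(\x))^z\le K(\x)$.
\end{lemma}

\begin{proof}
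Let $b=b_j$.
The first term of $\pi$ gives $w_j\,d(q_j,b)^z\le2A_b/t_b\le2A/t=1$, and the first claim follows by the triangle inequality.
The second term of $\pi$ gives $w_j\le2|P_b|/t_b$.
Hence, by the triangle inequality and~(\ref{eqn:power}),
$$\sum_ju_j(\x)^z\le2\sum_b\sum_{p\in P_b}d(b,\x)^z\le4A+4\,\cost(P,\x).$$
Using~(\ref{eqn:power}) again, together with $T\le2t=4A$,
\[\sum_j(1+u_j(\x))^z\le2T+8A+8\,\cost(P,\x)\le16A+8\,\cost(P,\x)\le K(\x).\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coreset}: Rounding the Centers}

Each draw has its own length scale $w_j^{-1/z}$, and these scales may be very different.
Placing a grid around every draw would give a number of candidate centers that grows with $T$.
The next lemma shows that this growth disappears if we only ask to be accurate on average.

\begin{lemma}\label{lem:balls}
Take $N\ge1$ closed balls in $\R^d$ with centers $c_i$ and radii $R_i>0$, and let $\phi_i(\x)=\min\{1,d(c_i,\x)/R_i\}$.
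For every $\gamma\in(0,1]$ there is a set $C$ of at most $k(3/\gamma)^{d+1}$ points such that every $\x\in(\R^d)^k$ has an $\x'\in C^k$ with
$$\sum_{i=1}^N|\phi_i(\x)-\phi_i(\x')|\le3\gamma N.$$
\end{lemma}

\begin{proof}
Order the balls so that $R_1\le\dots\le R_N$.
As a function of a single point, $\phi_i$ is $(1/R_i)$-Lipschitz and equals $1$ outside ball $i$.
Call two points $x,x'$ \emph{similar} if $|\phi_i(x)-\phi_i(x')|\le\gamma$ for all but at most $2\gamma N/k$ indices $i$.
We bound the size of any finite set $C$ of pairwise dissimilar points.

Let $g=\lceil\gamma N/k\rceil$, and let each point of $C$ \emph{mark} the first $g$ balls that contain it, or all of them if there are fewer.
Two points that each lie in fewer than $g$ balls are similar, since $2(g-1)<2\gamma N/k$.
So there are at least $(|C|-1)g$ marks in total.

Suppose that $x$ and $x'$ both mark ball $i$, and that $d(x,x')\le\gamma R_i$.
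At most $2(g-1)$ balls before ball $i$ contain either point, and from ball $i$ onward their values differ by at most $\gamma$.
So $x$ and $x'$ are similar.
The points of $C$ that mark ball $i$ therefore lie in it at mutual distances greater than $\gamma R_i$.
The balls of radius $\gamma R_i/2$ around them are disjoint and fit in a ball of radius $(1+\gamma/2)R_i$, so by volume there are at most $(3/\gamma)^d$ of them.

Comparing the two counts gives $(|C|-1)g\le N(3/\gamma)^d$, and so $|C|\le1+(k/\gamma)(3/\gamma)^d\le k(3/\gamma)^{d+1}$.

Now choose $C$ as large as possible, so that every point of $\R^d$ is similar to a point of $C$.
Form $\x'$ by replacing each center of $\x$ with a similar point of $C$.
Since $\phi_i(\x)=\min_{x\in\x}\phi_i(x)$, we have $|\phi_i(\x)-\phi_i(\x')|\le\gamma$ for all but at most $2\gamma N$ indices, and each of those contributes at most $1$.
\end{proof}

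To apply this to $\Delta(\x)$, we truncate large distances.
Little is lost, because a draw that is far from $\x$ contributes much more to the sum in Lemma~\ref{lem:weights} than to $\Delta(\x)$.

\begin{lemma}\label{lem:net}
Fix the draws and let $L\ge1$.
There is a set $Y\subseteq[-2L^{z-1},2L^{z-1}]^T$ with $|Y|\le k^k(3L^3)^{k(d+1)}$ such that every $\x$ has a $y\in Y$ with $\|\Delta(\x)-y\|_1\le4K(\x)/L$.
\end{lemma}

\begin{proof}
Let $\bar u_j=\min\{u_j,L\}$, $\bar v_j=\min\{v_j,L\}$ and $\bar\Delta_j=\bar v_j^{\,z}-\bar u_j^{\,z}$.
By Lemma~\ref{lem:weights} we have $|\bar u_j-\bar v_j|\le|u_j-v_j|\le1$, so $|\bar\Delta_j|\le2L^{z-1}$ by~(\ref{eqn:power}).
If $1+u_j\le L$, then $\bar\Delta_j=\Delta_j$.
Otherwise, as $\bar\Delta_j$ lies between $0$ and $\Delta_j$,
$$|\Delta_j-\bar\Delta_j|\le|\Delta_j|\le2(1+u_j)^{z-1}\le2(1+u_j)^z/L.$$
Summing over $j$ with Lemma~\ref{lem:weights} gives $\|\Delta(\x)-\bar\Delta(\x)\|_1\le2K(\x)/L$.

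The functions $\bar u_j/L$ and $\bar v_j/L$ are the functions $\phi$ of the balls of radius $Lw_j^{-1/z}$ around $b_j$ and $q_j$.
Apply Lemma~\ref{lem:balls} to these $2T$ balls with $\gamma=L^{-3}$.
By~(\ref{eqn:power}) and~(\ref{eqn:K}), the resulting $\x'\in C^k$ satisfies
$$\|\bar\Delta(\x)-\bar\Delta(\x')\|_1\le2L^z\cdot3\gamma\cdot2T\le12T/L\le2K(\x)/L.$$
So we may take $Y=\{\bar\Delta(\x'):\x'\in C^k\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coreset}: Summing the Errors}

Set
$$H=\Bigl\lceil kd+k\ln k+\ln\frac1\delta\Bigr\rceil,\qquad \theta=\frac{\epsilon}{144\alpha},\qquad J=\Bigl\lceil\log_2\frac8\theta\Bigr\rceil,\qquad \Lambda=\sum_{\ell=0}^J\sqrt{(\ell+1)\,2^{\ell(z-2)}},$$
and choose $t=nk+\lceil(36\Lambda/\theta)^2H\rceil$.
For $z=1$ the series converges, so $\Lambda=O(1)$.
For $z=2$ we have $\Lambda^2\le(J+1)^3=O(\log^3\frac2\epsilon)$.
Thus $3t$ is within the size bound of the theorem.

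We first introduce random signs.
Let $\Delta'$ come from an independent repetition of the draws.
By Jensen's inequality, replacing $\E\Delta_j$ with $\Delta'_j$ in the definition of $W$ cannot decrease $\|W\|_{L^H}$.
Exchanging the $j$th draws of the two runs preserves their joint distribution, so we may then multiply each $\Delta_j-\Delta'_j$ by an independent sign $\sigma_j$.
The triangle inequality now gives
\begin{equation}\label{eqn:sym}
\|W\|_{L^H}\le2\,\Bigl\|\sup_\x\frac{|\langle\sigma,\Delta(\x)\rangle|}{K(\x)}\Bigr\|_{L^H}.
\end{equation}

Fix the draws, so that only $\sigma$ is random.
For $0\le\ell\le J$, let $Y_\ell$ be the set given by Lemma~\ref{lem:net} for $L=2^\ell$, and let $Y_{-1}=\{0\}$.
Then $\ln|Y_\ell|\le k\ln k+2kd\ln(3\cdot8^\ell)\le5(\ell+1)H$.
Define
$$M_\ell=\max\Bigl\{\frac{|\langle\sigma,y-y'\rangle|}{\|y-y'\|_2}:\ y\in Y_\ell,\ y'\in Y_{\ell-1},\ y\ne y'\Bigr\}.$$
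Applying~(\ref{eqn:max}) with $r=10(\ell+1)H$, we get
\begin{equation}\label{eqn:M}
\|M_\ell\|_{L^H}\le\|M_\ell\|_{L^r}\le9\sqrt{(\ell+1)H}.
\end{equation}

Given $\x$, write $K=K(\x)$, let $y_\ell\in Y_\ell$ approximate $\Delta(\x)$ as in Lemma~\ref{lem:net}, and let $y_{-1}=0$.
For $\ell\ge1$ and $L=2^\ell$,
$$\|y_\ell-y_{\ell-1}\|_2^2\le\|y_\ell-y_{\ell-1}\|_\infty\,\|y_\ell-y_{\ell-1}\|_1\le4L^{z-1}\cdot\frac{12K}L\le\frac{4K^2}t\,2^{\ell(z-2)},$$
where the last step uses $K\ge12t$.
The final bound also holds for $\ell=0$, because $\|y_0\|_2^2\le4T\le K\le4K^2/t$.
Writing $\Delta(\x)=(\Delta(\x)-y_J)+\sum_{\ell=0}^J(y_\ell-y_{\ell-1})$ and bounding the first term by its $\ell_1$ norm, we obtain
$$\frac{|\langle\sigma,\Delta(\x)\rangle|}{K(\x)}\le4\cdot2^{-J}+\frac2{\sqrt t}\sum_{\ell=0}^J2^{\ell(z-2)/2}M_\ell .$$
The right side does not involve $\x$.
By~(\ref{eqn:M}), its $L^H$ norm is at most $4\cdot2^{-J}+18\Lambda\sqrt{H/t}\le\theta$.

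This holds for every outcome of the draws, so $\|W\|_{L^H}\le2\theta$ by~(\ref{eqn:sym}).
Markov's inequality gives $\Pr[W>6\theta]\le3^{-H}\le\delta$.
When $W\le6\theta$, the error at every $\x$ is at most $6\theta K(\x)=\epsilon\,\cost(P,\x)$.
This proves Theorem~\ref{thm:coreset}.\qed

\littleheader{Other Metric Spaces}
The analysis used Euclidean space only once, to know that a ball of radius $R$ holds at most $(3/\gamma)^d$ points at mutual distances greater than $\gamma R$.
In a metric space on the point set $P$ this is true with $d=\lceil\ln|P|\rceil$, which recovers the extension to general metrics noted in~\cite{BEL13}.
In a space of doubling dimension $D\ge1$ there are at most $(4/\gamma)^D$ such points, so the theorem holds with $d=2D$.

\section{Communication Cost on Different Topologies}\label{sec:clustering}

The clustering results of~\cite[Theorems~2 and~3]{BEL13} follow by the protocols given there, and inherit the smaller size.
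As in that paper, the centers in the coreset may have negative weights, and the subroutine must accept such instances.

\begin{theorem}\label{thm:clustering}
Let $t$ be as in Theorem~\ref{thm:coreset} for accuracy $\epsilon/3$.
Given a $\beta$-approximation algorithm for the weighted problem, the nodes can find a $(1+\epsilon)\beta$-approximate solution for $P$ with probability at least $1-\delta$.
The communication is $O(mt)$ on a connected graph, and $O(ht)$ on a rooted tree of height $h$.
\end{theorem}

\begin{proof}
A $\beta$-approximate solution for an $\epsilon/3$-coreset has ratio at most $\beta\frac{1+\epsilon/3}{1-\epsilon/3}\le(1+\epsilon)\beta$ on $P$.
On a graph, each node forwards each coreset point to its neighbors once and then runs the subroutine.
This adds at most $6mt$ to the cost $2mn$ of the construction.
On a tree, the local costs are summed on the way to the root, and $A$ is sent back down, at cost $O(n)$.
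Collecting the coreset at the root costs at most $3ht$, and distributing the solution costs at most $nk\le t$.
\end{proof}

\section{Additional Related Work}\label{sec:work}

Sampling cost differences, with compensating weights on the centers, is due to Feldman and Langberg~\cite{FL11}.
That local solutions suffice for this purpose is the insight of~\cite{BEL13}.
Mixtures of sampling by cost and uniform sampling within clusters go back to the sensitivity bounds of Langberg and Schulman~\cite{LS10}, and are analyzed sharply by Bansal et al.~\cite{BCP24}.
Within one cluster, our $\pi$ has the form of the lightweight coreset distribution of Bachem, Lucic and Krause~\cite{BLK18}.

Rounding centers to nets around nearby data points, while treating distant clusters separately, is central to the framework of Cohen-Addad, Saulpic and Schwiegelshohn~\cite{CSS21}.
That work already has a nearly quadratic dependence on $1/\epsilon$ for centralized $k$-means, and the centralized $k$-means bound of~\cite{HHLX26} has a lower power of $\log\frac2\epsilon$ than ours.
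Covers whose size is independent of the number of points appear in~\cite{LS10}, and in $\R^d$ a bound of the same type as Lemma~\ref{lem:balls} can be derived from VC theory~\cite{Hau95}.
That route does not extend directly to doubling metrics, where Huang et al.~\cite{HJLW18} had to perturb the distances first.
We have not seen the double counting proof elsewhere.
Symmetrization and chaining are classical~\cite{LT91}, and chaining was brought to clustering coresets by Cohen-Addad et al.~\cite{CLSS22}.

Cohen-Addad, Wang, Woodruff and Zhou~\cite{CWWZ26} study distributed coresets with communication measured in bits.
They obtain nearly optimal bounds through more elaborate protocols, which use the sampling theorem of~\cite{BCP24} as a component.

\end{document}
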